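\documentclass[final,3p,times]{elsarticle}

\usepackage{hyperref}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\set}[1]{\mathsf{#1}}
\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\begin{frontmatter}

\title{The storage cost of preconditioning in row-access least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After reading $t$ rows of an $n\times d$ least-squares problem, tail-averaged randomized Kaczmarz has relative mean square error about $2\kappa^2/t$, where $\kappa$ is the Demmel condition number.
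The accompanying lower bound is $d/t$, and preconditioning has been proposed to close the gap.
This paper determines how much of the gap can be closed when preprocessing stores $S$ bits about a read-only matrix with unit-norm rows.
The solver pays for each row it reads, and $\log n\ll t\ll n$.
For fixed $d\geq2$ and $\kappa^2>d$, no deterministic summary of $o(n)$ bits brings the worst-case prefactor below $(1-o(1))\kappa^2$, even if the solver is adaptive and knows a perfect preconditioner.
For $S\gg d^2\log n$, the optimal prefactor has order $\min\{\kappa^2,d(1+n/S)\}$.
For solvers that choose their rows nonadaptively, the limiting tradeoff is found exactly.
With no bound on $\kappa$, storing $\rho$ bits per row yields the prefactor $1+(d-1)/(1-2^{-\rho})$.
A second exact tradeoff, valid for adaptive solvers, covers random summaries that use shared randomness and are drawn independently of the right-hand side.
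\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the least-squares problem
\begin{equation*}
    \min_{\vec{x}\in\real^d}\,\norm{\vec{b}-\mat{A}\vec{x}}^2
    \quad\text{for }\mat{A}\in\real^{n\times d}\text{ of rank }d\text{ and }\vec{b}\in\real^n,\text{ with }n>d\geq2.
\end{equation*}
Write $\vec{x}_\star=\mat{A}^+\vec{b}$ for the solution, $\vec{r}=\vec{b}-\mat{A}\vec{x}_\star$ for the residual, and $\vec{a}_i^\top$ for the $i$th row of $\mat{A}$.
Row-access methods estimate $\vec{x}_\star$ from a sample of the equations $(\vec{a}_i,b_i)$.
They are intended for problems so tall that a vector of length $n$ is a burden to store.

The accuracy of these methods depends on the conditioning of $\mat{A}$.
When the same matrix will be used many times, it is natural to examine it once and keep a preconditioner.
This paper asks how much must be kept.
The answer turns out to scale with the number of rows, although a preconditioner has only $d^2$ entries.

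\subsection{The prefactor of tail-averaged randomized Kaczmarz}\label{sec:background}

Epperly, Goldshlager, and Webber \cite{egw} introduced tail-averaged randomized Kaczmarz (TARK), which averages the randomized Kaczmarz iterates \cite{sv} between a burn-in time $t_{\rm b}$ and a final time $t$.
In terms of the Demmel condition number $\kappa_{\rm dem}=\norm{\mat{A}^+}\norm{\mat{A}}_{\rm F}$, they prove \cite[Thm.~2]{egw}
\begin{equation}\label{eq:tark}
    \expect\norm{\overline{\vec{x}}_t-\vec{x}_\star}^2
    \leq(1-\kappa_{\rm dem}^{-2})^{t_{\rm b}}\norm{\vec{x}_0-\vec{x}_\star}^2
    +\frac{2\kappa_{\rm dem}^2-1}{t-t_{\rm b}}\norm{\mat{A}^+}^2\norm{\vec{r}}^2.
\end{equation}
They also show that no method can have a prefactor smaller than $d$ in front of $1/t$ \cite[Prop.~1]{egw}, and they suggest preconditioning as the route from $\kappa_{\rm dem}^2$ toward $d$ \cite[Sec.~2.2]{egw}.
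With a thin QR factorization of $\mat{A}$ in hand, their prefactor becomes $2d-1$ \cite[Thm.~6]{egw}.

Several lines of work bear on this suggestion:
\begin{itemize}
    \item Active regression and optimal sampling methods \cite{cp,dcmw,dc} attain a prefactor of order $d$.
    They count entries of $\vec{b}$ and treat access to $\mat{A}$ as free.
    Likewise, preconditioned weighted stochastic gradient descent \cite{ycrm} computes a sampling probability for every row.
    \item Lower bounds for linear problems are known in terms of working memory \cite{ssv} and matrix--vector products \cite{dem}.
    These models do not include a preprocessing stage.
    \item The closest precedent comes from data structures.
    Bringmann and Larsen \cite{bl} show that drawing an index in proportion to $n$ read-only weights takes $\Theta(n/S)$ time with $S$ auxiliary bits.
    The factor $n/S$ will reappear below.
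    However, a least-squares solver need not sample from any prescribed distribution, so their lower bound does not directly apply.
\end{itemize}

\subsection{Row access with a stored summary}\label{sec:results}

For $\sqrt d\leq\kappa\leq\infty$, let $\mathcal{A}(n,d,\kappa)$ be the set of full-rank $n\times d$ matrices with unit-norm rows and $\kappa_{\rm dem}\leq\kappa$.
On this class, TARK samples uniformly and needs no preprocessing.
An \emph{$S$-bit method} for the class has two stages:
\begin{itemize}
    \item \emph{\textbf{Preprocess}} $\mat{A}$ into a summary $z(\mat{A})\in\{0,1\}^S$, using any deterministic map.
    The matrix is read-only, so its rows cannot be modified or reordered.
    \item \emph{\textbf{Solve}} by reading the summary and at most $t$ equations $(\vec{a}_i,b_i)$, and then output $\hat{\vec{x}}$.
    The solver may be randomized, and it may choose each index based on everything it has seen.
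\end{itemize}
Both stages have unlimited time and working memory.
A solver is \emph{nonadaptive} if it chooses its indices using only the summary and its own randomness.
Solvers based on importance sampling from stored probabilities are nonadaptive.

A method \emph{has prefactor $C$} if
\begin{equation}\label{eq:strong}
    \expect\norm{\mat{A}(\hat{\vec{x}}-\vec{x}_\star)}^2\leq\frac Ct\norm{\vec{r}}^2
    \quad\text{for all }\mat{A}\in\mathcal{A}(n,d,\kappa)\text{ and }\vec{b}\in\real^n.
\end{equation}
Equivalently, the expected square residual is at most $1+C/t$ times the optimum.
Let $C_{\rm opt}$ be the infimum of the prefactors of $S$-bit methods, and let $C_{\rm na}$ be the infimum over nonadaptive solvers.
The model covers any randomized preprocessing that has a positive probability of producing a summary valid for every $\vec{b}$, since one such summary can be fixed for each matrix.

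The first result shows that a small summary leaves the prefactor at $\kappa^2$.
It applies even to the guarantee
\begin{equation}\label{eq:weak}
    \expect\norm{\hat{\vec{x}}-\vec{x}_\star}^2\leq\frac Ct\norm{\mat{A}^+}^2\norm{\vec{b}}^2
    \quad\text{for all }\mat{A}\in\mathcal{A}(n,d,\kappa)\text{ and }\vec{b}\in\real^n,
\end{equation}
which is weaker than \eqref{eq:strong}.
Because $\norm{\vec{x}_\star}^2+\norm{\mat{A}^+}^2\norm{\vec{r}}^2\leq\norm{\mat{A}^+}^2\norm{\vec{b}}^2$, this guarantee also accommodates the burn-in term in \eqref{eq:tark} when $\vec{x}_0=\vec{0}$.

\begin{theorem}[Small summaries do not improve the prefactor]\label{thm:barrier}
Let $\kappa^2=n/m$ for an integer $1\leq m\leq n/d$, and let $0<\varepsilon\leq1/13$.
Assume
\begin{equation*}
    \frac{\kappa^2}{\varepsilon^2}\leq t\leq\varepsilon n
    \qquad\text{and}\qquad
    S\leq\varepsilon^3\,\frac{(d-1)n}{\kappa^2}.
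\end{equation*}
Then every $S$-bit method that satisfies \eqref{eq:weak} has $C\geq(1-13\varepsilon)\kappa^2$.
\end{theorem}

Subsection~\ref{sec:barrier} contains the proof.
The hard matrices are row permutations of a single matrix, so the conclusion is unchanged if $\mat{A}^\top\mat{A}$ is supplied for free.
The constant is sharp.
With no summary, an underrelaxed version of TARK satisfies \eqref{eq:weak} with $C=(1+o(1))\kappa^2$ as $t/\kappa^2\to\infty$; see Subsection~\ref{sec:algorithm}.
Thus, until the summary has $\Omega(dn/\kappa^2)$ bits, the prefactor in \eqref{eq:tark} can be improved by at most a factor of $2+o(1)$ in the range $\kappa^2\ll t\ll n$.

Larger summaries do help, in inverse proportion to their size:

\begin{theorem}[Order of the optimal prefactor]\label{thm:order}
There is an absolute constant $K$ with the following property.
Let $2d\leq\kappa^2\leq\infty$ and $S\geq Kd^2\ln n$, and set
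\begin{equation*}
    C_0=\min\Bigl\{\kappa^2,\ d\Bigl(1+\frac nS\Bigr)\Bigr\}.
\end{equation*}
If $KC_0\ln n\leq t\leq n/K$, then $C_0/K\leq C_{\rm opt}\leq C_{\rm na}\leq KC_0$.
\end{theorem}

This theorem is proved in Subsection~\ref{sec:algorithm}.
For nonadaptive solvers, the entire transition from $\kappa^2$ to $d$ can be computed.
Given a target $C\in(d,\kappa^2)$, define
\begin{equation}\label{eq:parameters}
    w_0=\frac{d-1}{\kappa^2},\qquad
    \ell_0=\frac1{1-w_0},\qquad
    \alpha=d-\ell_0,\qquad\beta=C-\ell_0,\qquad L=\kappa^2-\ell_0.
\end{equation}
These numbers satisfy $0<\alpha<\beta<L\leq\infty$.
The \emph{storage rate} is
\begin{equation}\label{eq:rate}
    R_\kappa(C)=\max_{\gamma>0}\,\min_{s\in\real}\,\bigl[\ln Z(s,\gamma)+\gamma\alpha-s\beta\bigr],
    \quad\text{where}\quad
    Z(s,\gamma)=1+s\int_0^L\e^{(s-\gamma)u}\,\mathrm{d}u.
\end{equation}

\begin{theorem}[Exact tradeoff for nonadaptive solvers]\label{thm:exact}
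Fix $2\leq d<C<\kappa^2\leq\infty$ and $0<\rho<\infty$.
Let $n\to\infty$ with $S/n\to\rho$, $t/n\to0$, and $t/\ln n\to\infty$.
Then
\begin{equation*}
    \limsup C_{\rm na}\leq C\quad\text{if }\rho\ln2>R_\kappa(C),
    \qquad\text{and}\qquad
    \liminf C_{\rm na}\geq C\quad\text{if }\rho\ln2<R_\kappa(C).
\end{equation*}
For $\kappa=\infty$, the rate is $R_\infty(C)=\ln\frac{C-1}{C-d}$, and therefore
\begin{equation}\label{eq:closed}
    \lim C_{\rm na}=1+\frac{d-1}{1-2^{-\rho}}.
\end{equation}
\end{theorem}

The proof is given in Subsection~\ref{sec:exact}.
At $\rho=1$, formula \eqref{eq:closed} equals $2d-1$.
Hence, for nonadaptive solvers and unrestricted conditioning, the prefactor of preconditioned TARK costs exactly one bit per row.
No constant number of bits per row reaches the value $d$.

We know of no earlier least-squares lower bound in terms of the size of a stored summary.
The results are consistent with \cite[Thm.~6]{egw}, which counts only entries of $\vec{b}$ and has the whole orthonormal factor available.
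Table~\ref{tab:summary} lists the regimes, together with the result for random summaries from Section~\ref{sec:random}.

\begin{table}[t]
    \centering
    \begin{tabular}{lllll}\toprule
    Summary & Size $S$ & Solver & Optimal prefactor & Result\\\midrule
    Deterministic & $o(n)$ & Adaptive & $\kappa^2$ & Theorem~\ref{thm:barrier}, Proposition~\ref{prop:upper}\\
    Deterministic & General & Adaptive & $\Theta(\min\{\kappa^2,d(1+n/S)\})$ & Theorem~\ref{thm:order}\\
    Deterministic & $\rho n$ & Nonadaptive & Determined by \eqref{eq:rate} & Theorem~\ref{thm:exact}\\\midrule
    Random & $\rho t$ & Adaptive & Determined by \eqref{eq:kl} & Theorem~\ref{thm:random}\\\bottomrule
    \end{tabular}
    \caption{Limiting prefactors for matrices with unit-norm rows. The parameters $d\geq2$ and $2d\leq\kappa^2<\infty$ are fixed, $\ln n\ll t\ll n$, and $S\gg\ln n$.}
    \label{tab:summary}
\end{table}

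\section{Analysis of deterministic summaries}\label{sec:analysis}

Subsection~\ref{sec:barrier} establishes the lower bound for adaptive solvers, Subsection~\ref{sec:algorithm} develops the algorithm behind all the upper bounds, and Subsection~\ref{sec:exact} computes the storage rate.
Throughout, $D=d-1$.

\subsection{Proof of the lower bound for adaptive solvers}\label{sec:barrier}

The hard problems are unbalanced, randomly ordered versions of the Gaussian block problems in \cite[App.~B]{egw}.
For $S=0$, this change is all that is needed.
The new difficulty is that a summary can list $t$ informative rows outright.
To overcome it, we run the solver many times, each time placing the data on rows that earlier runs have not read.
Repeating an algorithm to exhaust its advice is an idea from complexity theory and cryptography; see, for example, \cite{cglq} and the related presampling method \cite{unruh}.

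The argument uses three lemmas.
The first two convert a count of informative reads into an error bound, and the third controls that count.

\begin{lemma}[Unread entries]\label{lem:unread}
Let $\set{B}_1,\ldots,\set{B}_k\subseteq\{1,\ldots,n\}$ be disjoint sets, possibly random.
Independently of these sets, draw independent variables $\mu_j\sim\mathcal{N}(0,v)$ and $\xi_i\sim\mathcal{N}(0,1)$, and put
\begin{equation}\label{eq:prior}
    b_i=\mu_j+\xi_i\quad\text{for }i\in\set{B}_j,
    \qquad b_i=0\quad\text{for }i\notin\set{B}_1\cup\cdots\cup\set{B}_k.
\end{equation}
Consider a procedure whose side information and randomness, jointly with the sets, are independent of the Gaussian variables.
Suppose it adaptively reads $N$ distinct entries of $\vec{b}$ in $\set{B}_1\cup\cdots\cup\set{B}_k$ and leaves $U$ of them unread.
Then any estimates $\hat\Sigma_j$ that it produces for the sums $\Sigma_j=\sum_{i\in\set{B}_j}b_i$ satisfy
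\begin{equation*}
    \sum\nolimits_{j=1}^k\expect(\hat\Sigma_j-\Sigma_j)^2\geq\frac{(\expect U)^2}{\expect N+k/v}.
\end{equation*}
\end{lemma}
\begin{proof}
Condition on the sets, the side information, the procedure's randomness, and the values read.
Each index is determined by the preceding observations, so the posterior is the same as if the indices had been fixed in advance.
Suppose $\set{B}_j$ contains $N_j$ read entries and $U_j$ unread entries.
Then $\mu_j$ has posterior variance $1/(N_j+1/v)$, and the unread $\xi_i$ remain independent of $\mu_j$.
Hence $\Sigma_j$ has posterior variance at least $U_j^2/(N_j+1/v)$.
Sum over $j$, take the expectation, and apply the Cauchy--Schwarz inequality.
\end{proof}

For $1\leq m\leq n/d$, an \emph{$m$-block matrix} has $m$ rows equal to each of $\vec{e}_1^\top,\ldots,\vec{e}_D^\top$, in any order.
These are the \emph{weak rows}.
The remaining $n-Dm\geq m$ rows equal $\vec{e}_d^\top$.
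Such a matrix has $\norm{\mat{A}^+}^2=1/m$ and $\kappa_{\rm dem}^2=n/m$.
Given a set $\set{F}$ of excluded rows, the \emph{test vector} is the vector \eqref{eq:prior} with $\set{B}_j=\{i\notin\set{F}:\vec{a}_i=\vec{e}_j\}$ for $j=1,\ldots,D$.

\begin{lemma}[Error on block matrices]\label{lem:block}
Suppose a method satisfies \eqref{eq:weak} with $\kappa^2\geq n/m$.
Draw an $m$-block matrix and a set $\set{F}$ from any joint distribution, and run the solver on the test vector with fresh randomness.
Let $N$ and $U$ count the weak rows outside $\set{F}$ that are read and unread, respectively.
Then
\begin{equation}\label{eq:block}
    C\geq\frac1{1+v}\biggl(\frac{\expect U}{Dm}\biggr)^2\frac{tD}{\expect N+D/v}.
\end{equation}
\end{lemma}
\begin{proof}
The $j$th entry of $\vec{x}_\star$ is $\Sigma_j/m$ for $j\leq D$.
Treat $\mat{A}$ and its summary as side information in Lemma~\ref{lem:unread} to obtain
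\begin{equation*}
    \expect\norm{\hat{\vec{x}}-\vec{x}_\star}^2\geq\frac{(\expect U)^2}{m^2(\expect N+D/v)}.
\end{equation*}
On the other hand, $\expect[\norm{\mat{A}^+}^2\norm{\vec{b}}^2]\leq D(1+v)$.
Average \eqref{eq:weak} over the random problem and rearrange.
\end{proof}

Now consider the following experiment.
Draw a uniformly random $m$-block matrix, compute its summary once, and run the solver $J$ times.
In each run, use a new test vector whose excluded set consists of all rows read in earlier runs.

\begin{lemma}[Finding weak rows]\label{lem:hits}
Assume $Jt<n$, and let $N_{\rm tot}$ be the number of distinct weak rows read during the experiment.
For every $\lambda>0$,
\begin{equation}\label{eq:hits}
    \lambda\expect N_{\rm tot}\leq S\ln2+Jt\ln\biggl(1+\frac{Dm}{n-Jt}(\e^\lambda-1)\biggr).
\end{equation}
\end{lemma}
\begin{proof}
For a fixed string $z\in\{0,1\}^S$, let $N_{\rm tot}(z)$ be the count when the solver receives $z$ in place of the true summary.
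Each run is still limited to $t$ reads.
Condition on the Gaussian variables and the solver's randomness for all the runs, which are independent of $\mat{A}$.
The answer to a read of row $i$ is then determined by $\vec{a}_i$ and the history of the experiment.
Consequently, given that history, the unread rows are in uniformly random order.
Each newly read row is weak with conditional probability at most $Dm/(n-Jt)$, and there are at most $Jt$ such rows.
It follows that
\begin{equation*}
    \expect\e^{\lambda N_{\rm tot}(z)}\leq\biggl(1+\frac{Dm}{n-Jt}(\e^\lambda-1)\biggr)^{Jt}.
\end{equation*}
Finally, use $\e^{\lambda N_{\rm tot}}\leq\sum_z\e^{\lambda N_{\rm tot}(z)}$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Take $v=\lambda=\varepsilon$ and $J=\lceil\varepsilon n/t\rceil$, so that $\varepsilon n\leq Jt\leq2\varepsilon n$.
The assumption on $S$ gives $S/\varepsilon\leq\varepsilon^2Dm\leq\varepsilon JtD/\kappa^2$.
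Since $\e^\varepsilon-1\leq\varepsilon(1+\varepsilon)$, Lemma~\ref{lem:hits} yields
\begin{equation*}
    \expect N_{\rm tot}
    \leq\Bigl(\varepsilon+\frac{1+\varepsilon}{1-2\varepsilon}\Bigr)\frac{JtD}{\kappa^2}
    \leq(1+5\varepsilon)\frac{JtD}{\kappa^2}
    \leq3\varepsilon Dm.
\end{equation*}
The counts $N$ of the individual runs sum to $N_{\rm tot}$, so some run has $\expect N\leq(1+5\varepsilon)tD/\kappa^2$.
In that run, $\expect U\geq Dm-\expect N_{\rm tot}\geq(1-3\varepsilon)Dm$.
The assumption on $t$ gives $D/v\leq\varepsilon tD/\kappa^2$.
Substituting these bounds into \eqref{eq:block},
\begin{equation*}
    C\geq\frac{(1-3\varepsilon)^2}{(1+\varepsilon)(1+6\varepsilon)}\,\kappa^2\geq(1-13\varepsilon)\kappa^2.\qedhere
\end{equation*}
\end{proof}

\subsection{A matching algorithm}\label{sec:algorithm}

All the upper bounds use Algorithm~\ref{alg:weighted}, a version of TARK that underrelaxes its steps and replaces the square row norms with overestimates.
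Weighted sampling and averaging with a small step size are standard in stochastic gradient descent \cite{nsw,jain}.
The next lemma is a minor extension of \eqref{eq:tark}, and its proof follows \cite[Sec.~2.1]{egw}.

\begin{algorithm}[t]
\caption{Underrelaxed TARK with row weights}\label{alg:weighted}
\begin{algorithmic}[1]
\Require Rows $\vec{q}_i^\top$ of $\mat{Q}$, vector $\vec{b}$, positive weights $g_i\geq\norm{\vec{q}_i}^2$, start $\vec{y}_0$, relaxation $\omega\in(0,1]$, times $t_{\rm b}<t$
\For{$k=0,\ldots,t-2$}
    \State Draw $i$ with probability proportional to $g_i$
    \State $\vec{y}_{k+1}=\vec{y}_k+\omega\,(b_i-\vec{q}_i^\top\vec{y}_k)\,\vec{q}_i/g_i$
\EndFor
\State \Return $\overline{\vec{y}}=(\vec{y}_{t_{\rm b}}+\cdots+\vec{y}_{t-1})/(t-t_{\rm b})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Underrelaxed tail averaging]\label{lem:relaxed}
Assume $\mat{Q}^\top\mat{Q}\succeq\Id$ and $\sum_ig_i\leq C$.
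With $\vec{y}_\star=\mat{Q}^+\vec{b}$ and $\vec{r}=\vec{b}-\mat{Q}\vec{y}_\star$, Algorithm~\ref{alg:weighted} satisfies
\begin{equation*}
    \expect\norm{\overline{\vec{y}}-\vec{y}_\star}^2
    \leq\e^{-\omega t_{\rm b}/C}\norm{\vec{y}_0-\vec{y}_\star}^2
    +\frac{2C}{(2-\omega)(t-t_{\rm b})}\norm{\vec{r}}^2.
\end{equation*}
\end{lemma}
\begin{proof}
The bound increases with $C$, so assume $\sum_ig_i=C$.
Write $\eta=\omega/C$ and $\vec{\Delta}_k=\vec{y}_k-\vec{y}_\star$.
Since $\mat{Q}^\top\vec{r}=\vec{0}$,
\begin{equation*}
    \expect[\vec{\Delta}_{k+1}\mid\vec{\Delta}_k]=(\Id-\eta\mat{Q}^\top\mat{Q})\vec{\Delta}_k.
\end{equation*}
This matrix lies between $\mat{0}$ and $(1-\eta)\Id$ because $\norm{\mat{Q}}_{\rm F}^2\leq C$.
Next, use $\norm{\vec{q}_i}^2\leq g_i$ to obtain
\begin{align*}
    \expect\bigl[\norm{\vec{\Delta}_{k+1}}^2\mid\vec{\Delta}_k\bigr]
    &\leq\norm{\vec{\Delta}_k}^2-2\eta\norm{\mat{Q}\vec{\Delta}_k}^2+\eta\omega\bigl(\norm{\mat{Q}\vec{\Delta}_k}^2+\norm{\vec{r}}^2\bigr)\\
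    &\leq\bigl(1-\eta(2-\omega)\bigr)\norm{\vec{\Delta}_k}^2+\eta\omega\norm{\vec{r}}^2.
\end{align*}
Iterating the two relations gives, for $t_{\rm b}\leq k\leq l$,
\begin{equation*}
    \expect[\vec{\Delta}_k^\top\vec{\Delta}_l]
    \leq(1-\eta)^{l-k}\expect\norm{\vec{\Delta}_k}^2
    \leq\e^{-\eta t_{\rm b}}\norm{\vec{\Delta}_0}^2+(1-\eta)^{l-k}\frac{\omega}{2-\omega}\norm{\vec{r}}^2.
\end{equation*}
Average over all pairs $k,l$, using $\sum_l(1-\eta)^{|l-k|}\leq2/\eta$.
\end{proof}

This lemma already shows that Theorem~\ref{thm:barrier} is sharp.
Take $\mat{Q}=\kappa\mat{A}/\sqrt n$, $g_i=\kappa^2/n$, $\vec{y}_0=\vec{0}$, $\omega=(\kappa^2/t)^{1/3}$, and $t_{\rm b}=\lceil\omega t\rceil$.
In the original variables, the iteration is randomized Kaczmarz with relaxation $\omega$, which does not depend on the scaling of $\mat{Q}$.
Applying the lemma with $\kappa_{\rm dem}$ in place of $\kappa$ in this scaling gives \eqref{eq:weak} with $C=(1+o(1))\kappa^2$ as $t/\kappa^2\to\infty$.

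To do better, the weights should follow the scaled leverage scores
\begin{equation*}
    \ell_i=\vec{a}_i^\top\mat{H}^{-1}\vec{a}_i,\qquad\text{where }\mat{H}=\mat{A}^\top\mat{A}/n.
\end{equation*}
For $\mat{A}\in\mathcal{A}(n,d,\kappa)$, the eigenvalues of $\mat{H}$ sum to one and are at least $\kappa^{-2}$.
Hence they are at most $1-w_0=1/\ell_0$, in the notation \eqref{eq:parameters}, and
\begin{equation}\label{eq:scores}
    \ell_0\leq\ell_i\leq\kappa^2,\qquad\frac1n\sum\nolimits_{i=1}^n\ell_i=d.
\end{equation}
The following proposition shows that the preconditioner and the starting point take little storage.

\begin{proposition}[Preconditioning and initialization]\label{prop:upper}
There is a summary of $\mathcal{O}(d^2\ln n)$ bits with the following properties.
\begin{enumerate}
    \item After reading $d$ equations named in the summary, the solver can form an estimate $\vec{x}_0$ and an invertible matrix $\mat{M}$.
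    The estimate satisfies $\norm{\mat{A}(\vec{x}_0-\vec{x}_\star)}^2\leq nd\norm{\vec{r}}^2$, and the rows of $\mat{Q}=\mat{A}\mat{M}^{-1}$ satisfy $\ell_i/n\leq\norm{\vec{q}_i}^2\leq\ell_i/(n-1)$.
    \item Suppose $g_i\geq\norm{\vec{q}_i}^2$, $\sum_ig_i\leq C$, $t\leq n$, and $\theta\coloneqq(C\ln n/t)^{1/2}\leq1/10$.
    Then Algorithm~\ref{alg:weighted} yields an estimate that uses at most $t$ equations in total and satisfies \eqref{eq:strong} with prefactor $(1+\mathcal{O}(\theta))C$.
\end{enumerate}
The implied constants are absolute.
\end{proposition}
\begin{proof}
Choose $d$ rows $\mat{A}_{\set{I}}$ whose determinant has the largest magnitude.
By Cramer's rule, the entries of $\mat{W}=\mat{A}\mat{A}_{\set{I}}^{-1}$ lie in $[-1,1]$.
Also, $\mat{W}$ contains an identity submatrix.
Thus $\mat{G}=\mat{W}^\top\mat{W}$ has entries in $[-n,n]$, and $\Id\preceq\mat{G}\preceq nd\,\Id$.
Round the entries of $\mat{G}$ symmetrically to the nearest multiples of $1/(nd)$, and subtract $\Id/(2n)$.
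The resulting matrix $\hat{\mat{G}}$ satisfies $(1-1/n)\mat{G}\preceq\hat{\mat{G}}\preceq\mat{G}$.
Store $\set{I}$ and $\hat{\mat{G}}$, and set
\begin{equation*}
    \mat{M}=\hat{\mat{G}}^{1/2}\mat{A}_{\set{I}},\qquad\vec{x}_0=\mat{A}_{\set{I}}^{-1}\vec{b}_{\set{I}}.
\end{equation*}
Then $\mat{Q}=\mat{W}\hat{\mat{G}}^{-1/2}$ satisfies $\Id\preceq\mat{Q}^\top\mat{Q}\preceq\frac n{n-1}\Id$.
The row bounds follow from $\ell_i/n=\vec{q}_i^\top(\mat{Q}^\top\mat{Q})^{-1}\vec{q}_i$, and the bound on $\vec{x}_0$ follows from $\mat{A}(\vec{x}_0-\vec{x}_\star)=\mat{W}\vec{r}_{\set{I}}$.

For the second claim, run Algorithm~\ref{alg:weighted} from $\vec{y}_0=\mat{M}\vec{x}_0$ with $\omega=\theta$, burn-in time $\lceil4\theta t\rceil$, and final time $t-d$.
Output $\hat{\vec{x}}=\mat{M}^{-1}\overline{\vec{y}}$.
Since $d\leq C\leq\theta^2t$, the average includes at least $(1-5\theta)t$ iterates.
Lemma~\ref{lem:relaxed} now gives
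\begin{equation*}
    \expect\norm{\mat{A}(\hat{\vec{x}}-\vec{x}_\star)}^2
    \leq\frac n{n-1}\biggl[\frac{nd}{n^4}+\frac{2C}{(2-\theta)(1-5\theta)t}\biggr]\norm{\vec{r}}^2.
\end{equation*}
The claim follows because $1/n\leq1/t\leq\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
For the upper bound, reserve $S/2$ bits for Proposition~\ref{prop:upper}.
The constant weights $g_i=\kappa^2/(n-1)$ need no storage and sum to at most $2\kappa^2$.
An alternative is to group the rows, as in \cite{bl}.
Divide them into $k=\min\{n,\lfloor S/4\rfloor\}$ fixed nonempty groups of size at most $2n/k$.
For each group, store in unary the integer $h=\lceil(k/(nd))\max\ell_i\rceil$, where the maximum is over the group.
By \eqref{eq:scores}, these integers sum to at most $2k\leq S/2$.
Assign the weight $hnd/(k(n-1))$ to each row in the group.
These weights are admissible in Proposition~\ref{prop:upper}, and they sum to at most $8nd/k\leq64d(1+n/S)$.
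The better of the two choices has total weight at most $64C_0$, which proves $C_{\rm na}\leq KC_0$ for large $K$.

For the lower bound, first apply Lemma~\ref{lem:block} with $m=\lfloor n/d\rfloor$, $\set{F}=\emptyset$, and $v=1$.
Here $n/m\leq2d\leq\kappa^2$, $N\leq t$, and $D\leq t\leq n/8\leq Dm/2$.
Therefore,
\begin{equation}\label{eq:dimension}
    C_{\rm opt}\geq D/16.
\end{equation}
Next, set $\varepsilon=1/26$ and $x=\max\{n/\kappa^2,S/(\varepsilon^3D)\}\geq1$.
This choice gives
\begin{equation*}
    n/x\leq C_0\leq d+2\varepsilon^{-3}n/x,
\end{equation*}
so it remains to show that $C_{\rm opt}=\Omega(n/x)$.
Let $m=\lceil x\rceil\leq2x$.
If $m>n/d$, then $n/x<2d$, and \eqref{eq:dimension} suffices.
Otherwise, apply Theorem~\ref{thm:barrier} to the subclass with $\kappa_{\rm dem}^2\leq n/m$ to obtain $C_{\rm opt}\geq n/(2m)\geq n/(4x)$.
\end{proof}

The assumption $\kappa^2\geq2d$ is used only to ensure $n/\lfloor n/d\rfloor\leq\kappa^2$.
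For fixed $d$ and $\kappa$ and large $n$, the assumption $\kappa^2>d$ is enough.

\subsection{The exact storage rate}\label{sec:exact}

The idea behind Theorem~\ref{thm:exact} is that a nonadaptive solver with prefactor $C$ must read almost every row $i$ of a hard matrix with probability about $t\ell_i/(Cn)$ or more.
The summary must therefore describe a vector that has mean $C$ and dominates the leverage scores.
Conversely, any such vector supplies the weights for Proposition~\ref{prop:upper}.

This is a covering problem of the kind studied in rate--distortion theory \cite{berger}, and the proof uses the random coding method from that subject.
When the scores take two values, the problem becomes approximate set membership \cite{carter} or the covering of point patterns \cite{lmw}.
The hardest scores instead follow a mixture of an atom and a truncated exponential law.
Without the truncation, this mixture is known as the optimal input for a channel with additive exponential noise \cite{verdu}.

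Let $\Phi(s,\gamma)$ denote the expression in brackets in \eqref{eq:rate}.
Let $\nu_\gamma$ be the law of $\min\{X,L\}$, where $X$ is exponential with rate $\gamma$.
Integration by parts shows that $Z(s,\gamma)=\int\e^{sf}\,\mathrm{d}\nu_\gamma(f)$.

\begin{lemma}[The hardest scores]\label{lem:source}
If $\kappa<\infty$, the extrema in \eqref{eq:rate} are attained at a pair $s,\gamma>0$.
For this pair, there is a random variable $u\in[0,L]$, with an atom at zero and a positive density on $(0,L)$, such that
\begin{equation}\label{eq:source}
    \expect u=\alpha
    \qquad\text{and}\qquad
    \expect\bigl[\e^{\gamma u}\mathbf{1}\{u\leq f\}\bigr]\leq\frac{\e^{sf}}{Z(s,\gamma)}\quad\text{for all }f\in\real.
\end{equation}
Moreover, $R_\infty(C)=\ln\frac{C-1}{C-d}$ and $\liminf_{\kappa\to\infty}R_\kappa(C)\geq R_\infty(C)$.
\end{lemma}
\begin{proof}
Assume $\kappa<\infty$.
The function $s\mapsto\Phi(s,\gamma)$ has a positive second derivative, and it is coercive because $\beta$ lies in the interior of the support of $\nu_\gamma$.
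By the implicit function theorem, its minimizer $s(\gamma)$ is smooth in $\gamma$.

The minimum value tends to $-\infty$ at both ends of the range of $\gamma$.
As $\gamma\to\infty$, this follows from $\Phi(\gamma,\gamma)=\ln(1+\gamma L)-\gamma(\beta-\alpha)$.
As $\gamma\to0$, it follows from $\Phi(s,\gamma)\to s(L-\beta)$, where $s$ can be arbitrarily negative.
Hence the maximum is attained, and at that point $\partial_\gamma\Phi=0$.
Explicitly,
\begin{equation*}
    \alpha=\frac sZ\int_0^Lu\,\e^{(s-\gamma)u}\,\mathrm{d}u,
\end{equation*}
which forces $s>0$.
Give $u$ mass $1/Z$ at zero and density $s\e^{(s-\gamma)u}/Z$ on $(0,L)$.
This is a probability distribution with mean $\alpha$.
The second expectation in \eqref{eq:source} equals $\e^{s\min\{f,L\}}/Z$ for $f\geq0$, and it vanishes for $f<0$.

For $\kappa=\infty$, we have $Z=\gamma/(\gamma-s)$ when $s<\gamma$, and $Z=\infty$ otherwise.
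The minimum over $s$ occurs at $s=\gamma-1/\beta$ and equals $\ln(\gamma\beta)+1-\gamma(\beta-\alpha)$.
This quantity is largest at $\gamma_\star=1/(\beta-\alpha)$, where it equals $\ln(\beta/(\beta-\alpha))=\ln\frac{C-1}{C-d}$.
Finally, as $\kappa\to\infty$, the convex functions $\Phi(\cdot,\gamma_\star)$ converge pointwise on $(-\infty,\gamma_\star)$ to their counterpart for $\kappa=\infty$.
The limit has a unique minimizer in this open interval, so the minimum values converge to $R_\infty(C)$.
Each of these values is at most $R_\kappa(C)$.
\end{proof}

In the rest of this subsection, implied constants may depend on $d$, $\kappa$, and $C$.

\begin{lemma}[Covering the scores]\label{lem:cover}
For $\kappa\leq\infty$ and large $n$, there is a list of at most $\exp(nR_\kappa(C)+\mathcal{O}(\sqrt n))$ vectors $\vec{f}\in\real^n$, each with $\sum_if_i\leq n\beta+\mathcal{O}(\sqrt n)$, that has the following property.
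Every $\vec{u}\in[0,L]^n$ with $\sum_iu_i=n\alpha$ satisfies $\vec{u}\leq\vec{f}$ entrywise for some $\vec{f}$ in the list.
\end{lemma}
\begin{proof}
Round the entries of $\vec{u}$ up to multiples of $L/n$, or to multiples of $1/n$ if $L=\infty$.
There are $\exp(\mathcal{O}(n\ln n))$ rounded vectors, and each has sum $n\alpha+\mathcal{O}(1)$.
We construct $\mathcal{O}(n)$ distributions such that, for each rounded $\vec{u}$, one of them produces a suitable $\vec{f}$ with probability at least $p=\exp(-nR_\kappa(C)-\mathcal{O}(\sqrt n))$.
The lemma then follows by drawing $\lceil n^2/p\rceil$ vectors from each distribution and discarding those whose sum is too large.
Indeed, each rounded vector is missed with probability at most $\e^{-n^2}$, and a union bound applies.

For $L=\infty$, one distribution suffices.
Draw $\vec{f}$ uniformly from the simplex $\{\vec{f}\geq\vec{0}:\sum_if_i=n\beta\}$.
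The vectors that dominate $\vec{u}$ form a smaller simplex, so
\begin{equation*}
    \prob\{\vec{f}\geq\vec{u}\}=\biggl(1-\frac{\sum_iu_i}{n\beta}\biggr)^{n-1}\geq\exp\bigl(-nR_\infty(C)-\mathcal{O}(1)\bigr).
\end{equation*}

For $L<\infty$, fix a rounded $\vec{u}$ and put $F_i=\min\{L,u_i+Y_i/\gamma\}$, where the $Y_i$ are independent standard exponentials.
The mean $n^{-1}\sum_i\expect F_i$ is a $1$-Lipschitz function of $1/\gamma$ that lies between $(1-\e^{-\gamma L})/\gamma$ and $\alpha+L/n+1/\gamma$.
It therefore equals $\beta$ for some $\gamma$ in a compact subinterval of $(0,\infty)$ that does not depend on $\vec{u}$ or $n$.
Round $1/\gamma$ to a multiple of $1/n$, which leaves $\mathcal{O}(n)$ possible values.
By Chebyshev's inequality, $\vec{F}$ belongs to the set
\begin{equation*}
    \mathcal{E}=\Bigl\{\vec{f}\geq\vec{u}:\Bigl|\sum\nolimits_if_i-n\beta\Bigr|\leq L\sqrt n+1\Bigr\}
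\end{equation*}
with probability at least $3/4$.

Now draw the entries of $\vec{f}$ independently with density $\e^{sf}/Z(s,\gamma)$ relative to $\nu_\gamma$, where $s=s(\gamma)=\mathcal{O}(1)$.
This distribution depends on $\vec{u}$ only through $\gamma$.
By the memoryless property, $F_i$ has density $\e^{\gamma u_i}\mathbf{1}\{f\geq u_i\}$ relative to $\nu_\gamma$.
A change of measure gives
\begin{equation*}
    \prob\{\vec{f}\in\mathcal{E}\}
    =\expect\biggl[\mathbf{1}\{\vec{F}\in\mathcal{E}\}\prod_{i=1}^n\frac{\e^{sF_i-\gamma u_i}}{Z(s,\gamma)}\biggr]
    \geq\exp\bigl(-n\Phi(s(\gamma),\gamma)-\mathcal{O}(\sqrt n)\bigr).
\end{equation*}
Since $\Phi(s(\gamma),\gamma)\leq R_\kappa(C)$, the proof is complete.
\end{proof}

\begin{lemma}[Necessary sampling probabilities]\label{lem:necessary}
Fix $\kappa<\infty$ and $c,\delta\in(0,1)$, and let $t\to\infty$ with $t/n\to0$.
The following holds for all large $n$.
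Suppose a nonadaptive method has prefactor $C$, and let $\pi_i$ be the probability that it reads row $i$ of $\mat{A}\in\mathcal{A}(n,d,\kappa)$.
Then, among any collection of identical rows, fewer than $cn$ satisfy $\pi_i<(1-\delta)t\ell_i/(Cn)$.
\end{lemma}
\begin{proof}
Suppose $\set{B}$ indexes $m\geq cn$ copies of a row $\vec{a}^\top$ with score $\ell$, each read with probability less than $\pi\coloneqq(1-\delta)t\ell/(Cn)$.
Draw $\vec{b}$ from \eqref{eq:prior} with the single set $\set{B}$ and $v=t^{-1/2}$.
Then $\mat{A}\vec{x}_\star$ equals $\sum_{i\in\set{B}}b_i$ times the vector $\mat{A}(\mat{A}^\top\mat{A})^{-1}\vec{a}$, whose square norm is $\ell/n$.
Project $\mat{A}\hat{\vec{x}}$ onto this vector and apply Lemma~\ref{lem:unread}.
Since $\expect\norm{\vec{r}}^2\leq m(1+v)$, the guarantee \eqref{eq:strong} implies
\begin{equation*}
    \frac Ct\,m(1+v)\geq\frac\ell n\cdot\frac{m^2(1-\pi)^2}{m\pi+1/v},
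    \qquad\text{that is,}\qquad
    1-\delta\geq\frac{(1-\pi)^2}{(1+v)\bigl(1+1/(vm\pi)\bigr)}.
\end{equation*}
Because $1\leq\ell\leq\kappa^2$, we have $\pi\to0$ and $vm\pi\to\infty$ uniformly.
The last fraction therefore tends to one, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
First suppose $\rho\ln2>R_\kappa(C)$.
By \eqref{eq:scores}, Lemma~\ref{lem:cover} applies to $u_i=\ell_i-\ell_0$.
Store the position of a dominating vector $\vec{f}$ in the list, together with the summary from Proposition~\ref{prop:upper}.
For large $n$, this takes at most $S$ bits.
The weights $g_i=(\ell_0+f_i)/(n-1)$ are admissible and sum to at most $C+o(1)$, so $\limsup C_{\rm na}\leq C$.

Next suppose $\rho\ln2<R_\kappa(C)$.
The classes $\mathcal{A}(n,d,\kappa)$ increase with $\kappa$, so the last statement of Lemma~\ref{lem:source} allows us to assume $\kappa<\infty$.
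Suppose that a nonadaptive $S$-bit method has prefactor $C$ for infinitely many $n$, and fix $\delta\in(0,1/2)$.

To construct a random matrix, draw independent copies $u_1,\ldots,u_n$ of the variable in Lemma~\ref{lem:source}.
Let $w_i'$ be $u_i/L$ rounded up to a multiple of $1/k$, for an integer $k$ to be chosen.
Independently draw uniform signs $\sigma_i$ and uniform indices $j_i\in\{1,\ldots,D\}$, and define the unit vectors
\begin{equation*}
    \vec{a}_i=\sigma_i\sqrt{w_i'}\,\vec{e}_{j_i}+\sqrt{1-w_i'}\,\vec{e}_d.
\end{equation*}
Since $\alpha/L=w_0$, the mean $w=\expect w_i'$ lies in $(w_0,w_0+1/k]$.
Therefore, as $k\to\infty$,
\begin{equation*}
    \expect\mat{H}=\diag(w/D,\ldots,w/D,1-w)
    \ \longrightarrow\
    \mat{H}_0\coloneqq\diag(\kappa^{-2},\ldots,\kappa^{-2},1/\ell_0).
\end{equation*}
Fix $k$ so large that all eigenvalues of $\expect\mat{H}$ strictly exceed $\kappa^{-2}$ and $\norm{(\expect\mat{H})^{-1}-\mat{H}_0^{-1}}<\delta$.
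Observe that $\vec{a}_i^\top\mat{H}_0^{-1}\vec{a}_i=\ell_0+Lw_i'\geq\ell_0+u_i$.
By the law of large numbers, the following event has probability tending to one:
\begin{equation}\label{eq:typical}
    \mat{A}\in\mathcal{A}(n,d,\kappa),\qquad
    \ell_i\geq\ell_0+u_i-\delta\ \text{ for all }i,\qquad
    \sum\nolimits_iu_i\geq n(\alpha-\delta).
\end{equation}

Because the solver is nonadaptive, its probabilities $\pi_i(z)$ depend only on the summary $z$, and they sum to at most $t$.
Define
\begin{equation*}
    f_i(z)=\frac{Cn\,\pi_i(z)}{(1-\delta)t}-\ell_0+\delta,
    \qquad\text{so that}\qquad
    f_i(z)\geq-\ell_0
    \quad\text{and}\quad
    \sum\nolimits_if_i(z)\leq n\beta+\mathcal{O}(\delta n).
\end{equation*}
The matrix has at most $2D(k+1)$ distinct rows.
Apply Lemma~\ref{lem:necessary} with $c=\delta/(2D(k+1))$.
On the event \eqref{eq:typical}, it shows that $u_i\leq f_i(z(\mat{A}))$ for all $i$ outside a set $\set{X}$ of at most $\delta n$ indices.
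On the same event, $\sum_{i\notin\set{X}}u_i\geq n(\alpha-\delta-\delta L)$.

For a fixed string $z$ and a fixed set $\set{X}$, Markov's inequality and \eqref{eq:source} bound the probability that both conditions hold by
\begin{equation*}
    \e^{-\gamma n(\alpha-\delta-\delta L)}\prod_{i\notin\set{X}}\frac{\e^{sf_i(z)}}{Z(s,\gamma)}
    \leq\exp\bigl(-nR_\kappa(C)+\mathcal{O}(\delta n)\bigr).
\end{equation*}
There are $2^S$ strings and at most $(\e/\delta)^{\delta n}$ sets.
Thus the event \eqref{eq:typical} has probability at most
\begin{equation*}
    \exp\Bigl(n\bigl[\rho\ln2-R_\kappa(C)+\mathcal{O}(\delta\ln(\e/\delta))+o(1)\bigr]\Bigr).
\end{equation*}
For small $\delta$, this bound tends to zero, which is a contradiction.
Hence $\liminf C_{\rm na}\geq C$.

Finally, $R_\infty$ decreases continuously and strictly from $\infty$ to $0$ on $(d,\infty)$.
Solving $R_\infty(C)=\rho\ln2$ gives \eqref{eq:closed}.
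\end{proof}

\section{Random summaries}\label{sec:random}

The preceding results require one summary to work for every right-hand side.
If $\vec{b}$ is chosen without knowledge of the summary, there is a shortcut.
The preprocessor can draw the $t$ row indices itself and store them in about $t\log_2n$ bits.
This section finds the best possible version of that shortcut.

A \emph{random $S$-bit method} may use a randomized preprocessor.
The two stages may also share random bits that are independent of the data and do not count toward $S$.
The expectation in \eqref{eq:strong} now includes all this randomness, with $\mat{A}$ and $\vec{b}$ fixed in advance.
Let $C_{\rm rand}$ be the optimal prefactor among these methods, allowing adaptive solvers.
For a target $C$, put $w_1=(d-1)/C$ and recall $w_0=(d-1)/\kappa^2$.
The relevant rate is the binary relative entropy
\begin{equation}\label{eq:kl}
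    \kl(w_1,w_0)=w_1\ln\frac{w_1}{w_0}+(1-w_1)\ln\frac{1-w_1}{1-w_0}.
\end{equation}

\begin{theorem}[Exact tradeoff for random summaries]\label{thm:random}
Fix $2\leq d<C<\kappa^2<\infty$ and $0\leq\rho<\infty$.
Let $n\to\infty$ with $S/t\to\rho$, $t/n\to0$, and $t/\ln n\to\infty$.
Then
\begin{equation*}
    \limsup C_{\rm rand}\leq C\quad\text{if }\rho\ln2>\kl(w_1,w_0),
    \qquad\text{and}\qquad
    \liminf C_{\rm rand}\geq C\quad\text{if }\rho\ln2<\kl(w_1,w_0).
\end{equation*}
\end{theorem}

Randomization thus changes the storage scale from $n$ to $t$.
Even so, any fixed improvement on $\kappa^2$ requires storage proportional to the number of rows that the solver will read.

\begin{proof}
Suppose $\rho\ln2<\kl(w_1,w_0)$.
Run the experiment of Subsection~\ref{sec:barrier} with $m=\lceil n/\kappa^2\rceil$, $v=t^{-1/2}$, and $J=1$.
The excluded set is empty, so the test vector is independent of the summary given $\mat{A}$.
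Hence Lemma~\ref{lem:block} remains valid.
Lemma~\ref{lem:hits} also remains valid, by including the shared bits in the solver's randomness.
Since $w_1>w_0$, there is a $\lambda>0$ for which
\begin{equation*}
    \kl(w_1,w_0)=\lambda w_1-\ln\bigl(1+w_0(\e^\lambda-1)\bigr).
\end{equation*}
As $Dm/(n-t)\to w_0$, the bound \eqref{eq:hits} gives $\expect N\leq w_1t$ for large $n$.
Also, $U\geq Dm-t=(1-o(1))Dm$.
Substitution into \eqref{eq:block} shows that $\liminf C_{\rm rand}\geq D/w_1=C$.

Now suppose $\rho\ln2>\kl(w_1,w_0)$.
Set $\tau_i=(\ell_i-\ell_0)/L$.
By \eqref{eq:scores}, these numbers lie in $[0,1]$ and have mean $w_0$.
Define the affine function $\varphi$ by
\begin{equation*}
    \varphi(\ell_0+L\tau)=\frac{1-w_1}{1-w_0}(1-\tau)+\frac{w_1}{w_0}\tau.
\end{equation*}
The values $\varphi(\ell_i)$ have mean one, and they are bounded above and below by positive constants.
Further,
\begin{equation*}
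    C\varphi(\ell_i)=\ell_i+(C-d)\ell_0(1-\tau_i)\geq\ell_i
    \qquad\text{and}\qquad
    \frac1n\sum\nolimits_i\varphi(\ell_i)\ln\varphi(\ell_i)\leq\kl(w_1,w_0),
\end{equation*}
where the second inequality uses the convexity of $x\ln x$.

Store the summary from Proposition~\ref{prop:upper}, and use the weights
\begin{equation*}
    g_i=\max\bigl\{\norm{\vec{q}_i}^2,\ (C/n)\,\varphi(n\norm{\vec{q}_i}^2)\bigr\}.
\end{equation*}
The solver can compute $g_i$ when it reads row $i$.
Since $n\norm{\vec{q}_i}^2=\ell_i+\mathcal{O}(1/n)$, the weights sum to $C+\mathcal{O}(1/n)$, and the sampling probabilities $p_i=g_i/\sum_jg_j$ satisfy $np_i=\varphi(\ell_i)+\mathcal{O}(1/n)$.
Independent indices with these probabilities would give prefactor $C+o(1)$.
It remains to encode the indices.

For a sequence $(i_1,\ldots,i_t)$, let $\Lambda=\prod_knp_{i_k}$.
Fix $\zeta$ with $\kl(w_1,w_0)<\zeta<\rho\ln2$.
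Under independent sampling from $p$, the variable $\ln\Lambda$ has mean at most $t\kl(w_1,w_0)+o(t)$ and variance $\mathcal{O}(t)$.
The event $\{\Lambda\leq\e^{\zeta t}\}$ therefore has probability $\chi=1-o(1)$.

Use the shared randomness to generate $\lceil n\e^{\zeta t}\rceil$ independent uniform sequences.
The preprocessor accepts each with probability $\e^{-\zeta t}\Lambda\,\mathbf{1}\{\Lambda\leq\e^{\zeta t}\}$, and it stores the position of the first accepted sequence.
The total storage is $\zeta t/\ln2+\mathcal{O}(\ln n)\leq S$ bits.
An accepted sequence has the law of an independent sample from $p$, conditioned on an event of probability $\chi$.
Using it in Algorithm~\ref{alg:weighted} increases the mean square error by a factor of at most $1/\chi$.
With probability at most $\e^{-n\chi}$, no sequence is accepted, and the solver returns $\vec{x}_0$.
This event adds at most $tnd\,\e^{-n\chi}=o(1)$ to the prefactor.
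\end{proof}

\section{Conclusion}

For read-only matrices with unit-norm rows, the prefactors $\kappa^2$ and $d$ are the two ends of a storage tradeoff.
A nearly perfect preconditioner and a starting point fit in $\mathcal{O}(d^2\ln n)$ bits, but they do not tell the solver where the influential rows are.
At that level of storage, the TARK prefactor is asymptotically within a factor of two of optimal, and underrelaxation recovers the remaining factor.
Further progress takes storage proportional to $n$ for a deterministic summary, or proportional to $t$ for a random one.

Two questions remain open.
First, for adaptive solvers with deterministic summaries of $\Theta(n)$ bits, this paper determines the prefactor only up to an absolute constant.
Second, the constructions that attain the exact rates search exponentially long lists.
The grouping scheme in Theorem~\ref{thm:order} is simple to compute but loses a constant factor, and it would be useful to have an equally simple scheme that attains \eqref{eq:closed}.

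\end{document}
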